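# Recursion Depth of Queries with Guarded Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive query is bounded if a fixed number of rounds of bottom-up evaluation suffices on every database. Bárány, ten Cate and Otto introduced GN-Datalog, the guarded-negation fragment of stratified Datalog. They showed how to decide whether a program is *fully bounded*, that is, whether all its predicates stabilize within a fixed number of rounds. We establish two limits of this result.

First, there are bounded monadic Datalog programs with $O(n^2)$ atoms that need $2^{2^{2^n}}$ rounds. Triply exponentially many rounds suffice for every fully bounded GN-Datalog program.

Second, if only the *answer* has to be correct after a fixed number of rounds per stratum, boundedness is undecidable, already for the difference of two linear monadic Datalog queries. We also characterize the sets of numbers $k$ for which stopping each stratum of a GN-Datalog query after $k$ rounds always gives the correct answer. They are exactly the sets decidable in time polynomial in $k$.

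## 1 Introduction

The simplest way to remove recursion from a query is to unfold it a fixed number of times. For monadic Datalog, one can decide whether this is possible [15]. Bárány, ten Cate and Otto [4] extended this result to GN-Datalog, which allows predicates of any arity and stratified negation, subject to guardedness. Their proof, through [11], assumed an unpublished result on cost automata and gave no useful complexity bound. Benedikt, ten Cate, Colcombet and Vanden Boom [9] later showed that boundedness for guarded negation is decidable in elementary time. Using an announced result of Colcombet, they showed it to be 2ExpTime-complete.

An optimizer that relies on such a test faces two further questions. The first is how many times to unfold. Since the test takes doubly exponential time, one might expect doubly exponentially many rounds to be enough. We show that they are not, even for monadic programs without negation.

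The second question is whether the test asks for too much. It requires every intermediate relation to be complete, although only the answer is of interest. Consider the query asking whether *some part is in stock but no part can be shipped*, where both conditions are defined recursively. A truncated evaluation may underestimate both conditions and still return the correct answer. For monadic or frontier-guarded queries without negation, boundedness of the answer alone is decidable [15, 6]. We show that one negation of a Boolean condition, as in this example, makes it undecidable.

**Outline and Main Results.** Section 2 fixes the two notions of boundedness.

In Section 3, we construct bounded monadic programs that need triply exponentially many rounds (Theorem 3.1). We prove a triply exponential upper bound for all fully bounded GN-Datalog programs (Theorem 3.2).

In Section 4, we prove that boundedness of queries is undecidable (Theorem 4.1). We then determine which sets can occur as the set of correct truncation depths of a query (Theorem 4.2). For instance, there is a GN-Datalog query whose truncation after $k$ rounds is correct if and only if $k$ is prime.

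Section 5 discusses the scope of these results. The lower bounds are proved in the main text and the upper bounds in the appendix.

## 2 Preliminaries

Instances are finite unless called *unrestricted*. Rules contain neither constants nor equalities.

**GN-Datalog.** A program is a sequence $\Pi=(\Pi_1,\dots,\Pi_t)$ of strata. The *given* relations of a stratum are the input relations and the IDB relations of lower strata. Only given relations may be negated, and every variable of a rule occurs in a positive body atom. For the head, and for each negated atom, some positive body atom over a given relation contains all its variables. Such an atom is called a *guard*.

A query $q$ consists of a program and a union of conjunctive queries $\mathit{Ans}$ over its relations. A stratum is *non-recursive* if none of its IDB relations occurs in its rule bodies, and *linear* if each body has at most one such occurrence. It is *monadic* if its IDB relations have arity at most one.

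**Rounds and Ranks.** In one round, a stratum applies all its rules in parallel. The *rank* $\mathrm{rk}\,f$ of a fact $f$ is the first round of its stratum in which it is derived, or $\infty$ if there is none.

For $d\ge1$, we write $X(\mathbf x)\leftarrow_d\beta$ for a rule that takes $d$ rounds to fire. It abbreviates the rules
$$Y_1(\mathbf x)\leftarrow\beta,\qquad Y_{i+1}(\mathbf x)\leftarrow Y_i(\mathbf x),\alpha\quad(1\le i<d),$$
where $Y_d=X$, the other $Y_i$ are fresh, and $\alpha$ is a guard for the head taken from $\beta$. The abbreviation preserves guardedness, linearity and monadicity.

**Two Notions of Boundedness.** A program is *fully bounded* [4] if there is a $k$ such that every derivable fact has rank at most $k$, on every instance. The least such $k$ is its *depth*. For programs without negation, this is ordinary program boundedness.

For $k_1,\dots,k_t\ge1$, let $q^{k_1,\dots,k_t}$ be the query that evaluates $\mathit{Ans}$ after running each $\Pi_s$, in order, for only $k_s$ rounds. We call $q$ *bounded* if it is equivalent to one of these queries. We write $q^k$ for $q^{k,\dots,k}$, and define the *spectrum*
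$$\mathrm{Sp}(q)=\{k\ge1 : q^k\text{ is equivalent to }q\}.$$
A query with a fully bounded program is bounded. A query with only one recursive stratum is bounded if and only if its spectrum is nonempty.

**Known Results.** We use the following from [4, Theorems 6.1 and 6.2].

**Theorem 2.1.** *Containment of GN-Datalog queries is decidable. A non-recursive GN-Datalog query that is satisfiable on an unrestricted instance is satisfiable on a finite one.*

Each truncation of a query can be written as a non-recursive GN-Datalog query, with one stratum per round. The same holds for the statement "with the lower strata stopped after $k$ rounds, round $k+1$ of some stratum derives a new fact". Hence the depth of a program does not change if unrestricted instances are admitted. For spectra, this follows from an extension of Theorem 2.1 to recursive queries, proved in Appendix A.2.

**Proposition 2.2.** *Containment of GN-Datalog queries over finite instances coincides with containment over unrestricted instances.*

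## 3 The Depth of Fully Bounded Programs

Boundedness of monadic Datalog is 2ExpTime-hard [9], even with a single recursive rule [18]. These proofs encode runs of exponential-space machines, which have doubly exponential length. We are not aware of an earlier lower bound on depth beyond that order. Triply exponential bounds are known for a different quantity, the size of rewritings of bounded conjunctive regular path queries [7].

**Theorem 3.1.** *There is a fixed schema of unary and binary relations over which, for every $n\ge1$, some bounded monadic Datalog program with $O(n^2)$ atoms has depth at least $2^{2^{2^n}}$. The program has no negation, and its rule bodies are connected.*

The program traverses a binary tree of doubly exponential height in depth-first order, much as a magic-set rewriting [3] would. It cannot check that its input is a tree, but it does not need to: reaching a node from a second parent can only speed up the traversal. To limit the height we use a counter with $2^n$ bits. The comparison of bit addresses uses a device from [10], which is also used in [4, 8].

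*Proof.* The schema has binary relations $C$ and $\mathit{Ptr}$, and unary relations $\mathit{Root}$, $\mathit{Leaf}$, $\mathit{Left}$, $\mathit{Right}$ and $D_{ab}$ for $a,b\in\{0,1\}$. Put $H=2^{2^n}$.

*Counters.* Let $\mathit{Kids}(u,v,w)$ abbreviate $C(u,v),\mathit{Ptr}(v,u),C(u,w),\mathit{Ptr}(w,w)$. We regard $v$ as child 0 and $w$ as child 1 of $u$. For all $a,b$ and $0\le i<n$, take the rules
$$\mathit{Any}_0(u)\leftarrow D_{ab}(u),\qquad \mathit{Eq}_0(u)\leftarrow D_{aa}(u),\qquad \mathit{Lt}_0(u)\leftarrow D_{01}(u),$$
$$X_{i+1}(u)\leftarrow \mathit{Kids}(u,v,w),Y_i(v),Z_i(w),\qquad \mathit{Good}(x)\leftarrow C(p,x),\mathit{Lt}_n(x).$$
Here $(X,Y,Z)$ ranges over $(\mathit{Any},\mathit{Any},\mathit{Any})$, $(\mathit{Eq},\mathit{Eq},\mathit{Eq})$, $(\mathit{Lt},\mathit{Lt},\mathit{Any})$ and $(\mathit{Lt},\mathit{Eq},\mathit{Lt})$.

Derivable facts with index $i$ have rank $i+1$, and derivable $\mathit{Good}$ facts have rank $n+2$. A derivation of $\mathit{Lt}_n(x)$ is a complete binary tree of height $n$. The first and second indices of its leaf atoms $D_{ab}$ spell two $2^n$-bit numbers, and the first number is smaller.

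Let $\mathit{Edge}(x,y)$ abbreviate $C(x,y),\mathit{Good}(x),\mathit{Good}(y)$. Let $C^i(z,u)$ abbreviate a $C$-path of length $i$ from $z$ to $u$, with fresh inner variables. For bits $a,b,c,d$ with $b\ne c$, put $u_0=x$ and $v_0=y$. Define $\mathit{Clash}_{abcd}(x,y)$ as the conjunction of $D_{ab}(u_n)$, $D_{cd}(v_n)$ and, for $1\le i\le n$,
$$C(u_{i-1},u_i),\ C(v_{i-1},v_i),\ \mathit{Ptr}(u_i,u_i'),\ \mathit{Ptr}(v_i,v_i'),\ C^{i}(z_i,u_i'),\ C^{i+1}(z_i,v_i').$$

*Traversal.* The remaining rules are:

1. $\mathit{In}(x)\leftarrow \mathit{Root}(x),\mathit{Good}(x)$
2. $\mathit{In}(y)\leftarrow \mathit{Edge}(x,y),\mathit{Left}(y),\mathit{In}(x)$
3. $\mathit{Mid}(x)\leftarrow \mathit{Edge}(x,y),\mathit{Left}(y),\mathit{In}(x),\mathit{Out}(y)$
4. $\mathit{In}(y)\leftarrow \mathit{Edge}(x,y),\mathit{Right}(y),\mathit{Mid}(x)$
5. $\mathit{Out}(x)\leftarrow \mathit{Edge}(x,y),\mathit{Right}(y),\mathit{Mid}(x),\mathit{Out}(y)$
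6. $\mathit{Out}(x)\leftarrow \mathit{Leaf}(x),\mathit{In}(x)$
7. $X(z)\leftarrow \mathit{Edge}(x,y),\mathit{Clash}_{abcd}(x,y)$, for all $X\in\{\mathit{In},\mathit{Mid},\mathit{Out}\}$, all $z\in\{x,y\}$ and all $a,b,c,d$ with $b\neq c$.

The program has $O(n^2)$ atoms. Every $\mathit{In}$, $\mathit{Mid}$ or $\mathit{Out}$ fact has rank at least $n+3$.

*The program is bounded.* Fix an instance. Call a pair satisfying $\mathit{Edge}$ *clean* if it satisfies no $\mathit{Clash}$ pattern. For each good $x$, fix a derivation of $\mathit{Lt}_n(x)$, spelling numbers $\nu(x)<\nu'(x)<H$.

If $(x,y)$ is clean, then $\nu'(x)=\nu(y)$. Otherwise, choose a bit address at which these numbers differ. Let $(u_i)$ and $(v_i)$ be the paths with that address in the two derivations, and let $p$ be a $C$-predecessor of $x$. For each $i$, choose:

- $(u_i',v_i',z_i)=(u_i,v_i,x)$ if the $i$-th address bit is 1;
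- $(u_i',v_i',z_i)=(u_{i-1},v_{i-1},p)$ if it is 0.

This satisfies a $\mathit{Clash}$ pattern, a contradiction. It follows that every path of clean edges has length less than $H$. Let $h(x)$ be the greatest length of such a path starting at $x$.

Put $T(h)=5\cdot2^h-4$, so that $T(0)=1$ and $T(h)=2T(h-1)+4$. We claim that if $\mathit{Mid}(x)$ or $\mathit{Out}(x)$ is derivable, then so is $\mathit{In}(x)$, and that fact has rank at most $\mathrm{rk}\,\mathit{In}(x)+T(h(x))$.

We use induction on $h=h(x)$. If $x$ lies on an edge that is not clean, all three facts have rank $n+3$ by rule 7. Otherwise there are three cases.

- $\mathit{Mid}(x)$ is derivable by rule 3, along a clean edge $(x,y)$. Rule 2 gives $\mathrm{rk}\,\mathit{In}(y)\le\mathrm{rk}\,\mathit{In}(x)+1$. By induction, $\mathrm{rk}\,\mathit{Mid}(x)\le \mathrm{rk}\,\mathit{In}(x)+T(h-1)+2$.
- $\mathit{Out}(x)$ is derivable by rule 5. The same argument with rule 4 gives $\mathrm{rk}\,\mathit{Out}(x)\le\mathrm{rk}\,\mathit{Mid}(x)+T(h-1)+2$. By the first case, this is at most $\mathrm{rk}\,\mathit{In}(x)+T(h)$.
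- $\mathit{Out}(x)$ is derivable by rule 6. Then its rank is at most $\mathrm{rk}\,\mathit{In}(x)+1$.

This proves the claim.

Now suppose that $n+3<\mathrm{rk}\,\mathit{In}(y)<\infty$. Then $\mathit{In}(y)$ comes from rule 2 or 4 along a clean edge $(x,y)$. By the claim, $\mathrm{rk}\,\mathit{In}(y)\le\mathrm{rk}\,\mathit{In}(x)+T(H)+1$. Following clean edges backwards, we get $\mathrm{rk}\,\mathit{In}(y)\le n+3+H(T(H)+1)$. So all finite ranks are bounded independently of the instance.

*The depth is large.* Take a complete binary $C$-tree of height $H-2$, whose nodes we call *main nodes*. Label them with $\mathit{Root}$, $\mathit{Leaf}$, $\mathit{Left}$ and $\mathit{Right}$ according to their position, and add one extra parent above the root.

Make each main node of depth $j$ the root of a further complete binary tree of height $n$. These trees consist of fresh *address nodes*, linked as in $\mathit{Kids}$. Label their leaves so that they spell $j$ and $j+1$. The relation $C$ now forms a single tree. Only address nodes have a $\mathit{Ptr}$-successor, and exactly the main nodes are good.

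Suppose that an edge $(x,y)$ satisfied a $\mathit{Clash}$ pattern. Then $u_i$ and $v_i$ are address nodes at level $i$ below $x$ and $y$. Let $\varepsilon_i$ and $\varepsilon_i'$ be their child numbers. Measured from $x$, the depths of $u_i'$ and $v_i'$ are $i-1+\varepsilon_i$ and $i+\varepsilon_i'$. The paths from $z_i$ force these depths to differ by one, so $\varepsilon_i=\varepsilon_i'$. Thus $u_n$ and $v_n$ have the same address, which gives $b=c$, a contradiction.

Hence every edge is clean. Each traversal fact has exactly one applicable rule instance, so the inequalities in the proof of the claim become equalities. The $\mathit{Out}$ fact at the root has rank $n+3+T(H-2)\ge2^H$. ∎

Negation, further strata and higher arities do not add another exponential.

**Theorem 3.2.** *There is a polynomial $p$ such that every fully bounded GN-Datalog program of size $n$ has depth at most $2^{2^{2^{p(n)}}}$.*

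The proof, in Appendix A.5, follows the automata-theoretic approach of [9] and uses a game argument from [12, 13] to obtain the explicit bound. It relies on no unpublished result.

## 4 Boundedness of Queries

Truncating a query with negation lets it observe that a fact has rank *exactly* $k$. The power of such comparisons is known from parametric temporal logic [2] and from inflationary modal logic [16]. Here they arise from truncation alone, although the query language cannot mention ranks.

### 4.1 Undecidability

**Theorem 4.1.** *Boundedness of GN-Datalog queries is undecidable, and is complete for the recursively enumerable sets. Hardness holds over a fixed schema, for queries consisting of a negation-free linear monadic stratum followed by the single rule*
$$\mathit{Goal}\leftarrow P,\neg N,$$
*with answer $\mathit{Goal}$. Among bounded queries of this form, the least element of the spectrum has no computable bound in terms of the query's size.*

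We use an error-detection technique for weighted automata due to Almagor, Boker and Kupferman [1], who gave a direct proof of an undecidability theorem of Krob [20].

*Proof.* By Theorem 2.1, each truncation can be tested for equivalence with the query. So boundedness is recursively enumerable.

For hardness, we reduce from halting of FRACTRAN programs, which is complete for the recursively enumerable sets [14]. The input is a list of positive fractions $c_1/d_1,\dots,c_r/d_r$ in lowest terms and an integer $m_0\ge1$. One puts $m_{j+1}=m_jc_i/d_i$ for the least $i$ with $d_i\mid m_j$, and halts if there is no such $i$. The word
$$u=a^{m_0}b\,a^{m_1}b\cdots$$
is finite if and only if the program halts.

*Detecting errors.* Consider a word $v=a^{e_0}b\,a^{e_1}b\cdots b\,a^{e_\ell}$, with all $e_j\ge0$. By looking at its first wrong letter, one sees that $v$ fails to be a prefix of $u$ exactly when one of the following holds:

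1. $e_0>m_0$; or $\ell\ge1$ and $e_0<m_0$; or, for some $j<\ell$, no $d_i$ divides $e_j$ and a letter follows the $b$ that closes block $j$.
2. For some $j<\ell$, the least $i$ with $d_i\mid e_j$ exists and satisfies $c_ie_j-d_ie_{j+1}<0$.
3. For some $j<\ell-1$, the least $i$ with $d_i\mid e_j$ exists and satisfies $d_ie_{j+1}-c_ie_j<0$.

We construct a nondeterministic finite automaton with integer transition weights. One branch accepts every word with weight 0. A second accepts the words satisfying condition 1, which is regular, with weight $-1$.

The branch for condition 2 guesses $j$ and $i$, and verifies $i$ by counting modulo $d_1\cdots d_r$. It gives weight $c_i$ to each letter of block $j$, weight $-d_i$ to each letter of block $j+1$, and weight 0 to all other letters. The branch for condition 3 uses the opposite signs and checks that block $j+1$ is closed by a $b$.

Let $W(v)$ be the least weight of an accepting run on $v$. Then $W(v)=0$ if $v$ is a prefix of $u$, and $W(v)\le-1$ otherwise.

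Choose an integer $L$ exceeding the absolute values of all transition weights. We define two automata $\mathcal B_P$ and $\mathcal B_N$ with positive weights and disjoint state sets. Both accept exactly the words $\#^jv$ with $0\le j<L$ and $v\in\{a,b\}^*$, and both charge 1 for each $\#$. On $v$, the automaton $\mathcal B_P$ charges $L$ per letter, while $\mathcal B_N$ runs the automaton above with $L$ added to each weight. Their least weights on $\#^jv$ are
$$j+L|v|\qquad\text{and}\qquad j+L|v|+W(v).$$

*The query.* The schema has unary relations $\mathit{Start}$, $\mathit{End}$, $Z$ and binary relations $E_a$, $E_b$, $E_\#$. For both automata, take the following rules:

- $X_p(x)\leftarrow\mathit{Start}(x)$, for each initial state $p$;
- $X_{p'}(y)\leftarrow_d X_p(x),E_\sigma(x,y)$, for each transition from $p$ to $p'$ with letter $\sigma$ and weight $d$.

Add $P\leftarrow X_p(x),\mathit{End}(x)$ for the final states of $\mathcal B_P$, and $N\leftarrow_2X_p(x),\mathit{End}(x)$ for those of $\mathcal B_N$. Finally, add $P\leftarrow Z(x)$ and $N\leftarrow_2Z(x)$.

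The facts $P$ and $N$ are derivable on the same instances, so $q$ is unsatisfiable. The query $q^k$ holds precisely when $\mathrm{rk}\,P\le k<\mathrm{rk}\,N$. If $Z$ is nonempty, this happens exactly for $k=1$.

If $Z$ is empty, then
$$\mathrm{rk}\,P=2+\min\,(j+L|v|),\qquad \mathrm{rk}\,N=3+\min\,(j+L|v|+W(v)),$$
where the minima range over the accepted labels $\#^jv$ of walks from $\mathit{Start}$ to $\mathit{End}$. Suppose that $q^k$ holds, and take a walk attaining the first minimum. Then
$$2+j+L|v|\le k<3+j+L|v|+W(v).$$
This forces $W(v)=0$ and $k=2+j+L|v|$. Conversely, if these two equations hold, then $q^k$ holds on the path that spells $\#^jv$.

Thus $q^k$ is satisfiable if and only if $k=1$ or $u$ has a prefix of length $\lfloor(k-2)/L\rfloor$. The spectrum is therefore empty if $u$ is infinite, and equals $\{k:k\ge2+L(|u|+1)\}$ if $u$ is finite. This proves hardness. A computable bound on the least element of the spectrum would make the problem decidable, by Theorem 2.1. ∎

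### 4.2 Spectra

The spectra in the preceding proof are empty or upward closed. In general, their only constraint is a bound on their complexity.

**Theorem 4.2.** *A set $S$ of positive integers is the spectrum of a GN-Datalog query if and only if membership of $k$ in $S$ is decidable in time polynomial in $k$. Every such set is the spectrum of a query with two strata, the first linear and negation-free with IDB arities at most two, and the second non-recursive.*

*Proof.* The polynomial upper bound is proved in Appendix A.4. Here we construct the query from $S$.

*The machine.* Alternating two-way multihead finite automata accept exactly the polynomial-time languages [19]. Take such an automaton $\mathcal M$, with $r\ge1$ heads, that accepts $1^{k-4}$ if and only if $k\in S$, for all $k\ge4$.

Put $K=k-3$. A configuration consists of a state and $r$ head positions in $\{0,\dots,K\}$. The initial configuration is $(p_0,0,\dots,0)$. Which transitions apply depends only on the state and on which heads are at $0$ or at $K$. A transition $\tau$ changes the state and moves the heads by a vector $\delta^\tau\in\{-1,0,1\}^r$, keeping them in range. We treat accepting states as universal states without transitions.

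The input is *not* accepted if and only if there is a set of configurations that contains the initial one, all successors of each existential member, and some successor of each universal member. Call such a set a *trap*.

*Numbers as ranks.* For each head $i$, the schema has ternary relations $A_i$ and $B_i$. It also has a unary relation $\mathit{Init}$, a unary relation $\mathit{St}_p$ for each state $p$, and a binary relation $E_\tau$ for each transition $\tau$.

For a ternary relation $F$, let $\ell_F(x)$ be the length of a shortest nonempty closed walk through $x$ in the graph $\{(u,v):F(x,u,v)\}$, or $\infty$ if there is none. Put
$$a_i(x)=\ell_{A_i}(x)-1,\qquad b_i(x)=\ell_{B_i}(x)-1.$$
Then $a_i(x)=0$ exactly when $A_i(x,x,x)$ holds, and likewise for $b_i$.

For ternary $F,G$, binary $E$ and $d\in\{1,2,3\}$, consider the following rules, with fresh IDB relations:
$$\begin{aligned}
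U(x,v)&\leftarrow F(x,x,v), & U(x,v)&\leftarrow U(x,u),F(x,u,v),\\
V(y,v)&\leftarrow U(x,x),E(x,y),G(y,y,v), & V(y,v)&\leftarrow V(y,u),G(y,u,v),\\
\mathit{Sum}(y)&\leftarrow_d V(y,y),G(y,y,v).
\end{aligned}$$
The rank of $\mathit{Sum}(y)$ is $\min_{x:E(x,y)}\ell_F(x)+\ell_G(y)+d$. So $\mathit{Sum}(y)$ holds after $k$ rounds if and only if some $E$-predecessor $x$ of $y$ satisfies
$$(\ell_F(x)-1)+(\ell_G(y)-1)\le K+1-d.\tag{$*$}$$
In the *diagonal* variant, we drop $E(x,y)$ from the third rule and identify $x$ with $y$. It tests $(*)$ for $x=y$.

The first stratum contains all these gadgets. For each transition $\tau$ with target state $p'$, it also contains the rule $\mathit{Next}_\tau(x)\leftarrow E_\tau(x,y),\mathit{St}_{p'}(y)$.

*Constraints.* We impose four conditions, for all heads $i$, states $p$ and transitions $\tau$.

- **(C1)** If $\mathit{Init}(x)$, then $\mathit{St}_{p_0}(x)$ and $A_i(x,x,x)$.
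- **(C2)** If $\mathit{St}_p(x)$, then $a_i(x)+b_i(x)=K$, and $A_i(x,x,x)$ and $B_i(x,x,x)$ do not both hold.
- **(C3)** If $E_\tau(x,y)$, then $a_i(x)+b_i(y)\ge K-\delta_i^\tau$ and $b_i(x)+a_i(y)\ge K+\delta_i^\tau$.
- **(C4)** If $\mathit{St}_p(x)$, then $\mathit{Next}_\tau(x)$ holds for every applicable $\tau$ when $p$ is existential, and for some applicable $\tau$ when $p$ is universal. For this purpose, head $i$ is at 0 if $A_i(x,x,x)$ holds, and at $K$ if $B_i(x,x,x)$ holds.

The equation in (C2) is written as follows: the diagonal $\mathit{Sum}$ holds for $d=1$ and fails for $d=2$. The inequalities in (C3) are written as the failure of $\mathit{Sum}(y)$ for $d=2+\delta_i^\tau$ and $d=2-\delta_i^\tau$, respectively. By $(*)$, these formulations have the stated meanings after $k$ rounds.

Every violation of a constraint is described by one of finitely many conjunctions of literals in a single variable, each containing a positive atom. For each such conjunction $\gamma$, the second stratum has the rule $\mathit{Goal}\leftarrow\mathit{Init}(z),\gamma$, with $z$ fresh. The answer is $\mathit{Goal}$.

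*Correctness.* At the fixed point, the diagonal $\mathit{Sum}$ relations for $d=1$ and $d=2$ coincide. So (C1) or (C2) is violated whenever $\mathit{Init}$ is nonempty, and $q$ is equivalent to $\exists z\,\mathit{Init}(z)$. Consequently, $k\notin\mathrm{Sp}(q)$ if and only if some instance with nonempty $\mathit{Init}$ satisfies all constraints after $k$ rounds. For $k\le3$, (C1) and (C2) rule this out.

Let $k\ge4$, and suppose that such an instance exists. If $E_\tau(x,y)$ holds and both elements carry states, then (C2) and (C3) give $a_i(y)=a_i(x)+\delta_i^\tau$. By (C1) and (C4), the set
$$\{(p,a_1(x),\dots,a_r(x)):\mathit{St}_p(x)\}$$
is a trap.

Conversely, given a trap, take one element $x$ for each of its configurations $(p,h_1,\dots,h_r)$, and put $x$ in $\mathit{St}_p$. Give $x$ a private $A_i$-cycle of length $h_i+1$ and a private $B_i$-cycle of length $K-h_i+1$. Let $\mathit{Init}$ mark the initial configuration, and let $E_\tau$ be the $\tau$-successor relation within the trap. This finite instance satisfies all the constraints.

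Hence $\mathrm{Sp}(q)=S\cup\{1,2,3\}$. For each $j\in\{1,2,3\}\setminus S$, add the rules
$$P_j\leftarrow_jZ(x),\qquad N_j\leftarrow_{j+1}Z(x)$$
to the first stratum, where $Z$ is a fresh input relation. Add $\mathit{Goal}\leftarrow P_j,\neg N_j$ to the second. This last rule can fire only when evaluation stops after exactly $j$ rounds, and it then gives the wrong answer on the instance $\{Z(c)\}$. It therefore removes just $j$ from the spectrum. ∎

In particular, the primes form a spectrum. One might prefer to require that *all sufficiently large* truncations be correct, but this makes the decision problem harder.

**Corollary 4.3.** *Deciding whether a GN-Datalog query has a cofinite spectrum is $\Sigma^0_2$-complete.*

*Proof.* Membership in $\Sigma^0_2$ follows from Theorem 2.1. For hardness, take a Turing machine enumerating a set. Let $S$ consist of those $k$ such that no new element is printed in step $k$. Then $S$ is decidable in time polynomial in $k$, and it is cofinite exactly when the enumerated set is finite. The construction of Theorem 4.2 is effective, and finiteness of enumerable sets is $\Sigma^0_2$-complete. ∎

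## 5 Discussion

**Truncation and Rewriting.** Our lower bounds concern the unfolding of a given program. They do not exclude other ways of removing recursion. Indeed, the queries in Theorem 4.1 are all equivalent to *false*, so that theorem says nothing about deciding first-order definability. It does show that the equivalence between first-order definability and boundedness, which holds for the programs of [4, Proposition 8.5], fails for answers to stratified queries, even for the difference of two linear monadic queries.

**Remaining Gaps.** Theorems 3.1 and 3.2 agree on the number of exponentials but leave a polynomial gap in the top exponent. Theorem 4.2 uses binary IDB relations, and we have not determined the spectra of monadic queries.

## Appendix A: Missing Proofs

Throughout, $n$ is the size of the program, and so bounds all arities and the number of variables in each rule. We use the following standard facts about automata on infinite words and infinite binary trees. See [21] for the second and [17] for the others.

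- MSO-definable tree languages are recognized by nondeterministic parity automata. For a fixed number of priorities, emptiness of these automata is decidable in polynomial time.
- A two-way alternating parity tree automaton with $e$ states has an equivalent nondeterministic one with $2^{\mathrm{poly}(e)}$ states and $\mathrm{poly}(e)$ priorities.
- A Büchi word automaton with $e$ states has an equivalent deterministic parity automaton with $2^{\mathrm{poly}(e)}$ states.
- Parity games are positionally determined. In particular, games with $\omega$-regular winning conditions are determined.

### A.1 Local Derivations

Fix an unrestricted instance with a tree decomposition, whose bags may be infinite. An object *lies at* a node if all the elements it mentions belong to that node's bag. The nodes at which it lies form a connected set. By guardedness, every derived fact lies at some node, under full or truncated evaluation.

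Fix a stratum and an interpretation of its given relations, obtained by full or truncated evaluation of the lower strata. An *item* is one of the following, provided that it lies at some node:

- a ground atom over an IDB relation of the stratum;
- a pair $(\beta,h)$, where $\beta$ is a nonempty subset of the body of a specified rule, and $h$ is a partial assignment to the variables of $\beta$.

The *steps at a node* are the following inferences, in which all items must lie at that node.

1. Infer $(\{\lambda\},h)$ without premises, if $\lambda$ is a literal over a given relation and $h(\lambda)$ is a true ground literal.
2. Infer $(\{\lambda\},h)$ from the ground atom $h(\lambda)$, if $\lambda$ uses an IDB relation of the stratum.
3. Infer $(\beta,h')$ from $(\beta,h)$, if $h'$ is a restriction of $h$.
4. Infer $(\beta_1\cup\beta_2,h_1\cup h_2)$ from items $(\beta_1,h_1)$ and $(\beta_2,h_2)$ of the same rule, if $h_1$ and $h_2$ are defined and equal on all variables common to $\beta_1$ and $\beta_2$.
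5. Infer $h(\varphi)$ from $(\beta,h)$, if $\varphi\leftarrow\beta$ is the specified rule and $h$ is defined on the variables of $\varphi$.

Step 5 has cost 1, and the other steps have cost 0. A *derivation* is a finite tree of steps, which may occur at different nodes. Its value is the greatest total cost along a branch. The *value* of an item is the least value of a derivation of it, or $\infty$ if there is none.

**Lemma A.1.** *The value of a ground atom equals its rank.*

*Proof.* By induction on derivations, a derivation of value $j$ establishes the following. For an atom, the rank is at most $j$. For a pair $(\beta,h)$, some extension of $h$ satisfies $\beta$ after $j$ rounds.

Conversely, let an atom of rank $j$ be obtained by a match $g$ of a rule body. By induction on $j$, the IDB atoms used have value less than $j$. Assign each body literal to a node at which its image lies. For negated literals, this is possible because of their guards. Root the decomposition at a node where the head lies.

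Let $\beta_v$ consist of the literals assigned to $v$ or its descendants. Let $h_v$ be the restriction of $g$ to those variables of $\beta_v$ that are mapped into the bag of $v$. Working upwards, we derive $(\beta_v,h_v)$ whenever $\beta_v$ is nonempty.

At $v$, introduce the literals assigned to $v$ by steps 1 and 2. Restrict each child's item by step 3, so that it also lies at $v$. Then combine these pieces by step 4. This is allowed because, by connectedness, a variable shared by two pieces is mapped into the bag of $v$, and into the bag of each child whose piece contains it. At the root, step 5 completes a derivation of value at most $j$. ∎

### A.2 Proof of Proposition 2.2

Let $G$ be a fresh input relation. Containment of $q_1$ in $q_2$ fails if and only if
$$\exists\mathbf x\,(G(\mathbf x)\land q_1(\mathbf x))\ \land\ \neg\exists\mathbf x\,(G(\mathbf x)\land q_2(\mathbf x))$$
is satisfiable, both in the finite and in the unrestricted case. This is a GN-Datalog query. So it suffices to show that if a nullary fact $\mathit{Goal}$ is derivable on an unrestricted instance $I$, then it is derivable on a finite one.

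Give $I$ the decomposition with one bag. For a tuple of length at most $n$, define its *type* to consist of its equality pattern and the input facts and derivable items, of all strata, that mention only its elements. There are finitely many types. Choose a representative of each, and let $k\ge1$ bound the ranks of the derivable facts over these representatives.

Build an instance $I'$ from a tree of copies of $I$. For every tuple $\mathbf a$ of length at most $n$ in a copy, attach a fresh child copy, identifying $\mathbf a$ with the representative of its type. The copies are the bags of a tree decomposition. Adjacent copies agree on the input facts and derivable items over their common elements. By connectedness, any two copies agree in this way.

We claim that an item lying at a copy is derivable in $I'$ exactly when it is derivable in that copy. Proceed by induction on strata. By the induction hypothesis and Lemma A.1, the steps at a node of $I'$ are those of its copy. The items derivable within their copies are therefore closed under all steps, and they are all derivable in $I'$. This proves the claim.

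Every derivable fact of $I'$ thus holds in some copy. It is a fact over a representative in a child of that copy, so it has rank at most $k$. Hence $I'$ satisfies the non-recursive query "$\mathit{Goal}$ holds with each stratum stopped after $k$ rounds, and round $k+1$ adds nothing in any stratum". By Theorem 2.1, so does some finite instance, and $\mathit{Goal}$ is derivable on it. ∎

### A.3 Tree Codes

We use the usual unraveling for guarded negation [5]. Let $I$ be finite, and let $B_0$ be a set of at most $n$ of its elements. Take the tree of all finite sequences $B_0B_1\cdots B_j$ of such sets. At each node, put a copy of $I$ restricted to the last set. Identify copies of the same element at adjacent nodes. Let $I^*$ be the resulting instance, with projection $\pi:I^*\to I$.

**Lemma A.2.** *A ground atom lying at a node has the same rank in $I^*$ as its projection has in $I$, under full or truncated evaluation.*

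*Proof.* Use induction on strata and rounds. In a body match in $I^*$, every literal lies at some node, so the match projects to a body match in $I$. Conversely, suppose that a match in $I$ derives $\pi(f)$, where $f$ lies at $v$. The match uses at most $n$ elements. It lifts to the child of $v$ associated with this set of elements, and there derives $f$. ∎

We may make the decomposition a full binary tree by duplicating nodes and padding with empty bags. Name the elements in each bag using a fixed supply of $2n$ names, so that adjacent nodes use the same name exactly for the same element. Label each node with its names and its input facts.

A *code* is any tree so labeled in which adjacent labels agree on the facts over common names. Every code describes an unrestricted instance with a tree decomposition. The items at its nodes, over all strata, are named by a fixed set of fewer than $m=2^{\mathrm{poly}(n)}$ possibilities.

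### A.4 Proof of the Upper Bound in Theorem 4.2

Fix $q$. Replacing it by $\exists\mathbf x\,(G(\mathbf x)\land q(\mathbf x))$, for fresh $G$, preserves the spectrum. So assume that the answer is a nullary fact $\mathit{Goal}$ in a final non-recursive stratum. By Lemma A.2 and Proposition 2.2, $k\notin\mathrm{Sp}(q)$ if and only if $q$ and $q^k$ differ on the instance described by some code.

Annotate each item of a code with a number in $\{0,\dots,k,\infty\}$, consistently across adjacent nodes. In defining the steps of a stratum, regard a lower-stratum atom as true exactly when its number is finite. The *yield* of a step is its cost plus the largest number of a premise, with $\max\emptyset=0$. Call a step *tight* if its yield is finite and equals the number of its conclusion. We require:

- **(a)** If a step has yield at most $k$, then its conclusion has a number no greater than that yield.
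- **(b)** Every item with a finite number has a derivation consisting of tight steps.

By induction on strata, exactly one annotation satisfies these conditions. It assigns each item its value, computed over the truncated lower strata, if that value is at most $k$, and assigns $\infty$ otherwise.

Indeed, (a) shows that a number is at most the item's value whenever that value is at most $k$. Condition (b) shows that a finite number is at least the value. Conversely, the stated annotation clearly satisfies (a). For (b), take an optimal derivation of least height. Its last step is tight, and each premise has either smaller value, or the same value and a shorter optimal derivation. Induction now gives (b).

By Lemma A.1, $q^k$ holds exactly when $\mathit{Goal}$ has a finite number.

The *outline* of an annotated node records its code label, which items have finite numbers, and which steps are tight. Outlines form an alphabet independent of $k$. Derivability is a least fixed point of local Horn clauses. Thus both (b) and the truth of $q$ are MSO properties of the tree of outlines.

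A fixed parity automaton therefore checks (b), and also checks that $q$ is false exactly when $\mathit{Goal}$ has a finite number. Take its product with an automaton that guesses the annotation and checks consistency and (a). Since $m$ is fixed, the product has size polynomial in $k$ and a fixed number of priorities. It is nonempty exactly when $k\notin\mathrm{Sp}(q)$, and this can be tested in time polynomial in $k$. ∎

### A.5 Proof of Theorem 3.2

We first bound distances in regular families of graphs.

Fix $m\ge2$ vertex names. Let each letter of a finite alphabet specify a directed graph on some of these names, with edge lengths 0 or 1. A labeled infinite binary tree describes the union of its node graphs, with equal names at adjacent nodes identified. Fix distinct names $f$ and $\bot$ that occur at the root of every tree considered.

**Lemma A.3.** *Let $\mathcal L$ be recognized by a nondeterministic parity tree automaton with $N$ states and $e$ priorities. If the distance from $f$ to $\bot$ is finite and bounded over $\mathcal L$, then it is always at most $m^{N\cdot2^{\mathrm{poly}(m+e)}}$.*

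*Proof.* A *pair at $v$* is an ordered pair of distinct vertices of the node $v$. Its *length* is the distance between them in the graph of the subtree at $v$. A *leg at $v$* is an edge of the graph at $v$, or a pair at a child whose two vertices also belong to $v$. A *route* is a sequence of legs forming a simple path on the vertices of $v$, so it has fewer than $m$ legs.

A simple path in the subtree's graph, between two vertices of $v$, splits at the vertices of $v$ into a route. Hence the length of a pair is the least total length of a route for it.

An *advice* designates some pairs at each node as *positive*, including $(f,\bot)$ at the root. Edges of length 1 are also called positive. For each positive pair and each route for it, the advice must choose a positive leg of that route.

A *move* goes from a positive pair to the chosen leg of one of its routes. It *counts* if that route has at least two positive legs. A *thread* is a sequence of consecutive moves starting from $(f,\bot)$ at the root. It *stops* if it reaches an edge. Its *cost* is its number of counting moves.

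**Claim 1.** *Under any advice, if the distance from $f$ to $\bot$ is a finite number $D$, then some thread stops with cost less than $D$.*

We show that if a positive pair at $v$ is connected by a simple path of length $j$ in the subtree's graph, then $j\ge1$, and some sequence of moves from the pair stops with cost less than $j$. Use induction on the depth below $v$ needed to cover the path's edges.

Split the path into a route. By induction, each positive leg accounts for length at least 1. The chosen leg accounts for a length $j'$ with $1\le j'\le j$, and $j'<j$ if the move counts. The cost from that leg onwards is less than $j'$, by induction or because the leg is an edge. So the total cost is less than $j$.

**Claim 2.** *If the distance $D$ is finite and positive, there is an advice under which every stopping thread has cost at least $\log_mD$.*

Call a pair positive when its length is nonzero, and always choose a longest leg. In a counting move, the current length drops by a factor of at most $m$. In any other move it does not drop, since only one leg has nonzero length. A stopping thread ends at length 1. The claim follows.

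*The game.* Trees of $\mathcal L$ with advice are recognized by an automaton with $N'=N\cdot2^{m+m^2}$ states and $e$ priorities. Its states also record the vertices and positive pairs of the current node. Discard states that accept no tree. If no initial state remains, all distances are 0 and we are done.

Two players, Builder and Pathfinder, construct a branch of a run. Builder chooses an initial state. In each round he chooses a transition, including its letter and advice. Pathfinder then chooses a child and *declares* some of the moves that stop or lead to that child. A thread is *declared* if all its moves are. Pathfinder wins if both of the following hold:

1. No declared thread has infinite cost.
2. The parity condition fails on the branch, or some declared thread stops.

We show that Pathfinder has a winning strategy, adapting an argument from [12, 13]. Let $j$ bound the distances in $\mathcal L$. Consider first a game without declarations, which she wins if the parity condition fails or some thread along the branch stops with cost less than $j$. A winning strategy for Builder in this game would describe a tree of $\mathcal L$ with advice that contradicts Claim 1. By determinacy, Pathfinder wins it.

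She follows that strategy in the main game. She declares a move if it ends a thread along the current branch that has cost less than $j$ and is cheapest among all threads with the same endpoint. Prefixes of cheapest threads are cheapest. Hence every endpoint reachable with cost less than $j$ is reached by a declared thread. By induction on length, every finite declared thread is cheapest for its endpoint and has cost less than $j$. So she wins the main game.

*Pumping.* The winning condition depends only on the sequence of priorities and declared moves. A Büchi automaton with $\mathrm{poly}(m+e)$ states recognizes its complement. It either guesses a declared thread of infinite cost, or checks the parity condition while verifying that no declared thread stops. By determinization and positional determinacy, Pathfinder has a winning strategy with $M=2^{\mathrm{poly}(m+e)}$ memory states.

Under this strategy, every declared thread has cost at most $N'Mm^2$. Otherwise, two of its counting moves would start with the same automaton state, memory state and pair. Builder could then repeat the intervening rounds forever, producing a declared thread of infinite cost.

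Finally, take a tree of $\mathcal L$ with distance $D\ge1$. Let Builder play an accepting run on it, with the advice from Claim 2. The parity condition holds, so some declared thread stops. Therefore $\log_mD\le N'Mm^2$. ∎

*Proof of Theorem 3.2.* Let $\Pi$ be fully bounded. Fix a stratum and a named atom $f$ over one of its IDB relations.

Consider codes in which the items of all strata are marked or unmarked, consistently across adjacent nodes. Define the steps using the marked atoms of lower strata. By induction on strata, the marked items are exactly the derivable ones if and only if they are closed under all steps and each has a finite derivation.

Consistency and closure are local conditions. The existence of derivations is checked by a two-way alternating automaton with $O(m)$ states. From each marked item, it repeatedly either moves to an adjacent node at which the item lies, or chooses a step and branches to its premises. All these branches are required to terminate. Thus the correctly marked codes are recognized by a nondeterministic parity automaton with $2^{\mathrm{poly}(m)}$ states and $\mathrm{poly}(m)$ priorities.

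Extend the labels by an arbitrary *selection* of one premise for each two-premise step. Let $\mathcal L$ consist of the correctly marked codes with selections in which $f$ is marked at the root. Selections require no additional states.

At each node, form a graph on the items of the chosen stratum and an extra vertex $\bot$. Each step contributes an edge whose length is its cost. The edge leads from the conclusion to the selected or only premise, or to $\bot$ if there is no premise.

For every selection, following a branch of an optimal derivation shows that the distance from $f$ to $\bot$ is at most $\mathrm{rk}\,f$. The depth of $\Pi$ also bounds ranks on unrestricted instances (Section 2), so this distance is finite and bounded over $\mathcal L$. By Lemma A.3, it is at most
$$m^{2^{\mathrm{poly}(m)}}\le2^{2^{2^{\mathrm{poly}(n)}}}.$$

Now take any derivable fact on a finite instance. By Lemma A.2, there is a correctly marked code with a fact $f$ of the same rank at its root. In every two-premise step, select a premise of greatest value. Along each edge, the value of the source is then at most the edge's length plus the value of the target, where $\bot$ has value 0. So the distance from $f$ to $\bot$ is at least $\mathrm{rk}\,f$, and the displayed bound applies to this rank. ∎
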